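# ON THE QUERY COMPLEXITY OF RELAXED GENERALIZED MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a $1$-Lipschitz, $q$-relaxed generalized monotone mapping of $\mathbb R^d$. The equation $px+B(x)=0$ is an unconstrained case of a system of variational inequalities of Li, Guo, Liu and Kang, whose results apply when $p>q$. We count the evaluations of $B$ needed to locate, within distance $p$, a solution lying in the unit ball. Let $p=q^k$, where $k>0$ is fixed and is not an even integer. For small $q$ and $\lceil k/2\rceil\le d\le q^{-c(k)}$, this number has exact order $(d\log(1/q))^{\lceil k/2\rceil}$, for both deterministic and randomized algorithms. For even $k$ our bounds differ by one factor $\log(1/q)$. For $p\le q\le1/2$, a bound polynomial in $d$ and $\log(1/p)$ exists exactly when $\log(1/p)/\log(1/q)$ stays bounded.

*2020 Mathematics Subject Classification.* 47J20, 49J40, 68Q25.

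*Key words and phrases.* relaxed generalized monotone mapping, system of variational inequalities, cutting planes, lower bound, randomized algorithm.

## 1. Introduction and preliminaries

Projection methods for variational inequalities are often justified by a contraction estimate, in which the strong monotonicity of one term outweighs the other terms. Verma [15] treated a system of two inequalities in this way. Li, Guo, Liu and Kang [10] extended the approach to systems with a relaxed generalized monotone term, whose increments may form an obtuse angle with those of its argument. This condition has more recently been studied as angle-boundedness [13].

In finite dimension, cutting planes solve strongly monotone problems with a number of evaluations polynomial in the dimension and in the logarithms of the conditioning and inverse accuracy [11, 12]. Anagnostides, Farina, Sandholm and Zhang [2] extended such guarantees to Minty and certain weak Minty problems. Soleymani, Farina and Jaillet [14] did so for inclusions, using approximate resolvents to generate the cuts. Slightly expansive mappings are treated, at limited accuracy, in [1]. General Lipschitz problems need exponentially many evaluations [9].

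In this paper we determine how far the condition of [10] can be relaxed in a basic case of their system, and at what cost. We give a method with $m$ nested cutting-plane loops, and prove that in a specified range of parameters none of the loops can be saved, even by a randomized algorithm.

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The system of [10] asks for $x,y\in K$ such that
$$
\begin{cases}\langle\alpha S(y)+x-y,\,u-x\rangle\ge0,\\ \langle\beta S'(x)+y-x,\,u-y\rangle\ge0,\quad\forall u\in K,\end{cases}\tag{1.1}
$$
where $S$ equals $M(A(\cdot),B(\cdot))$ up to a constant, and $S'$ has the same form.

**Definition 1.1** (cf. [10]). A mapping $B$ is *$q$-relaxed generalized monotone* if
$$\langle B(x)-B(y),x-y\rangle\ge-q\|B(x)-B(y)\|\,\|x-y\|,\quad\forall x,y\in H.$$

Throughout, $0<q\le1/2$ and $0<p\le1$. Take $K=H=\mathbb R^d$, $A=I$, $M(u,v)=pu+v$ and $S=S'=pI+B$, where $B$ is $1$-Lipschitz and $q$-relaxed generalized monotone. Then (1.1) implies $S(x)-S(y)=(\alpha^{-1}+\beta^{-1})(x-y)$. Since $S$ is $2$-Lipschitz, for $\alpha,\beta\in(0,1)$ the system is equivalent to $x=y$ and
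$$px+B(x)=0.\tag{1.2}$$

For these data, the contraction factor in [10, (2.11)] is $\sqrt{1-2\alpha(p-q)+\alpha^2(1+p)^2}$ times a factor that is at least $1$ and tends to $1$ as $\beta\to0$. So the hypothesis of [10] can be met exactly when $p>q$.

For general $K$, uniqueness already fails at $p=q$. Indeed, let $B$ rotate the plane through the angle $\arccos(-q)$, and let $K$ be a line through $0$. Then every $x=y\in K$ solves (1.1). For $K=H$, however, Lemma 1.1 below gives a unique solution $x^*$ for every $p>0$, and the question is the cost of finding it.

**Definition 1.2.** Consider all $B$ as above with $\|x^*\|\le1$. An algorithm knows $d,q,p$, evaluates $B$ exactly at adaptively chosen points, and must output $x$ with $\|x-x^*\|\le p$. Let $\operatorname{Det}(d,q,p)$ be the least worst-case number of evaluations of a deterministic algorithm. Define $\operatorname{Ran}(d,q,p)$ likewise for measurable randomized algorithms that succeed with probability at least $2/3$ on each $B$.

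Logarithms are to base $2$ unless indicated. We write $B_\lambda=B+\lambda I$, and $\Delta x,\Delta b$ for corresponding increments of $x$ and $B(x)$.

**Lemma 1.1.** *For $\lambda>0$, the mapping $B_\lambda$ is a homeomorphism of $\mathbb R^d$, and*
$$\|\Delta b+\lambda\Delta x\|^2\ge\tfrac12\big(\|\Delta b\|^2+\lambda^2\|\Delta x\|^2\big).\tag{1.3}$$

*Proof.* Expanding the square gives (1.3). Hence $B_\lambda$ is injective and has closed range. Its range is open by invariance of domain. □

**Lemma 1.2** ([7]). *A halfspace whose boundary contains the centroid of a convex body contains at most the fraction $1-1/\mathrm e<2/3$ of its volume.*

The next lemma uses the familiar covering by shifted grids.

**Lemma 1.3.** *Let $0\le d'<d$ be integers and let $\eta>0$. There are a countable family of sets $C\subseteq\mathbb R^{d'}$, independent random variables $U_C$, and a random function $W:\mathbb R^{d'}\to[0,1]$ such that:*

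(i) *each set has diameter at most $\eta$, and each point lies in at most $d$ sets;*

(ii) *$W$ is $8d^3/\eta$-Lipschitz, and $W(v)$ depends only on the $U_C$ with $v\in C$;*

(iii) *each $v$ lies in a set $C(v)$ such that $W(v)$ is uniform on $[0,1]$, conditionally on all variables other than $U_{C(v)}$.*

*Proof.* For $d'=0$ use one set and one uniform variable. Otherwise put $a=\eta/d$ and take the open cubes of the $d$ grids $a(\mathbb Z^{d'}+\frac sd(1,\dots,1))$, $0\le s<d$. Let
$$\psi_C(v)=\min\{1,(2d/a)\operatorname{dist}(v,\mathbb R^{d'}\setminus C)\},\qquad W(v)=2\operatorname{dist}\Big(\sum_CU_C\psi_C(v),\mathbb Z\Big),$$
with $U_C$ uniform on $[0,1]$. Each $\psi_C$ is $2d^2/\eta$-Lipschitz, and at most $2d$ cubes meet a given pair of points. This gives (i) and (ii).

Each coordinate of $v$ is closer than $a/(2d)$ to a grid value for at most one $s$. As $d'<d$, some cube has $\psi_C(v)=1$, which gives (iii). □

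## 2. Main results

We begin with the upper bound. Put $\mu=q^2/20$.

**Lemma 2.1.** *If $\lambda>0$ and $\nu=q^2\lambda/2$, then $B_\nu\circ B_\lambda^{-1}$ is $2$-Lipschitz and $\mu$-strongly monotone.*

*Proof.* The Lipschitz bound follows from (1.3) and $\nu\le\lambda$. Since $q(\lambda+\nu)\le\frac98q\lambda\le\frac85\sqrt{\lambda\nu}$, we have
$$
\begin{aligned}
\langle\Delta b+\nu\Delta x,\Delta b+\lambda\Delta x\rangle
&\ge\|\Delta b\|^2-q(\lambda+\nu)\|\Delta b\|\|\Delta x\|+\lambda\nu\|\Delta x\|^2\\
&\ge\tfrac15\big(\|\Delta b\|^2+\lambda\nu\|\Delta x\|^2\big)\ge\mu\|\Delta b+\lambda\Delta x\|^2.\qquad\square
\end{aligned}
$$

This lemma allows cuts generated by approximate resolvents, in the spirit of [14], to be nested.

**Algorithm 2.1.** *Let $m\ge1$, $\lambda_j=p(2/q^2)^{m-j}$ and $b_0=B(0)$. For $\|y-b_0\|\le\rho$ and $0<\varepsilon\le\rho$, define procedures $P_j(y,\rho,\varepsilon)$, each returning a point $x$ together with $B(x)$.*

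*The procedure $P_0$ starts from $x=0$ and repeats $x\leftarrow(y-B(x))/\lambda_0$ until $\|B_{\lambda_0}(x)-y\|\le\varepsilon$.*

*For $j\ge1$, the procedure $P_j$ starts from the ball $E$ of center $b_0$ and radius $2\rho/\mu$. It repeatedly takes the centroid $z$ of $E$ and computes*
$$x=P_{j-1}(z,\,2\rho/\mu,\,\mu\varepsilon/32),\qquad g=B_{\lambda_j}(x)-y.$$
*If $\|g\|\le\varepsilon$, it returns $x$. Otherwise it replaces $E$ by $\{z'\in E:\langle g,z'-z\rangle\le0\}$.*

*The output is $P_m(0,2,p^2/2)$.*

**Theorem 2.1.** *If $p\ge q^{2m}$ and $Q=4p^{-2}(160/q^2)^{2m}$, then*
$$\operatorname{Det}(d,q,p)\le1+(3d\log Q)^m\left\lceil\frac{\log Q}{m+\log(p/q^{2m})}\right\rceil.$$

*Proof.* The first call is admissible, since $\|b_0\|\le(1+p)\|x^*\|\le2$. The ratio $\rho/\varepsilon$ starts at $4/p^2$ and is multiplied by $64/\mu^2$ at each level, so it equals $Q$ in $P_0$. Each step of $P_0$ divides the residual by at least $\lambda_0\ge2$. Hence $P_0$ uses at most $\lceil\log Q/\log\lambda_0\rceil$ new evaluations.

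For $j\ge1$, put $\Phi=B_{\lambda_j}\circ B_{\lambda_{j-1}}^{-1}$, $z^*=\Phi^{-1}(y)$ and $\sigma=\mu\varepsilon/16$. Since $\Phi(b_0)=b_0$, Lemma 2.1 gives $\|z^*-b_0\|\le\rho/\mu$. So $E$ initially contains the ball of radius $\sigma$ about $z^*$. The same lemma gives $\|g-(\Phi(z)-y)\|\le\sigma$.

Suppose that $\|g\|>\varepsilon$, and let $e=\|z-z^*\|$. Then $e\ge\varepsilon/4$, so $\mu e\ge4\sigma$ and $\|g\|\le3e$. For $\|z'-z^*\|\le\sigma$ we obtain
$$\langle g,z-z'\rangle\ge\mu e^2-\sigma e-3e\sigma\ge0.$$
Thus the small ball is never cut. By Lemma 1.2, $P_j$ makes at most $1+d\log_{3/2}(2\rho/(\mu\sigma))\le3d\log Q$ calls. Finally, by (1.3), a residual of at most $p^2/2$ implies $\|x-x^*\|\le p$. □

We turn to the lower bound. Write $x\in\mathbb R^{mn}$ as $(x_1,\dots,x_m)$ with $x_j\in\mathbb R^n$, and use $x_{<j}$, $x_{>j}$, $x_{\ge j}$ for groups of blocks. The next lemma shows that, after scaling, relaxed generalized monotonicity permits arbitrary Lipschitz couplings of a certain form. Widely separated diagonal scales go back, for matrices, to Fisher and Fuller [6].

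**Lemma 2.2.** *Let $\Lambda\ge1$, and let $a=F(x)$ be defined recursively by*
$$a_j=g_j(a_{<j},x_j,x_{>j}),\quad1\le j\le m,$$
*where each $g_j$ is $\Lambda$-Lipschitz and is $1$-strongly monotone in its middle argument. Suppose that $\|F(x)-x\|\le\Lambda$ for all $x$. Put*
$$\delta=\frac q{3m\Lambda},\quad D=\operatorname{diag}(I,\delta I,\dots,\delta^{m-1}I),\quad R=\Lambda\delta^{1-m},\quad B(u)=\frac{D\,F(RDu)}{3\Lambda R}.$$
*Then $B$ is $1$-Lipschitz and $q$-relaxed generalized monotone, and the solution $u^*$ of (1.2) has $\|u^*\|\le1$. If $p\le q^{2m-2}(3m\Lambda)^{-2m}$, then $\|u-u^*\|\le p$ implies $\|F(RDu)\|<1$.*

*Proof.* Let $G(u)=D\,F(Du)$ and $x=Du$. For two arguments put $U=\|\Delta u\|$ and $V=\|\Delta G\|$. Changing the three arguments of $g_j$ one at a time gives $\Delta a_j=e_j+y_j+z_j$, where
$$\|e_j\|\le\Lambda\delta^{2-j}V,\qquad\langle y_j,\Delta x_j\rangle\ge\|\Delta x_j\|^2,\qquad\|z_j\|\le\Lambda\delta^jU.$$
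Also $\|\Delta x_j\|\le\delta^{j-1}U$ and $\|\Delta a_j\|\le\delta^{1-j}V$. Hence $\langle e_j,\Delta x_j\rangle\ge-\Lambda\delta UV$.

If $\|\Delta x_j\|\ge\|z_j\|$, then $\langle y_j+z_j,\Delta x_j\rangle\ge0$. Otherwise
$$\langle y_j+z_j,\Delta x_j\rangle\ge-\|\Delta a_j-e_j\|\,\|z_j\|\ge-2\Lambda\delta UV.$$
Summing over $j$, we obtain
$$\langle\Delta G,\Delta u\rangle=\langle\Delta a,\Delta x\rangle\ge-3m\Lambda\delta UV=-qUV.$$
Next, $\delta^{j-1}\|\Delta a_j\|\le\Lambda\delta^{2j-2}U+\Lambda\delta V$. Summation gives $V\le2\Lambda U+V/3$, so $V\le3\Lambda U$. This proves the first two claims.

At $x=RDu^*$, equation (1.2) says that $a_j=-c_jx_j$ with constants $c_j>0$. Hence $\|x\|\le\|a-x\|\le\Lambda$, and $\|u^*\|\le1$. If $\|u-u^*\|\le p$, then $\|B(u)\|\le2p$, and so $\|F(RDu)\|\le6\Lambda^2\delta^{2-2m}p<1$. □

We now construct a random $F$. Each block carries a convex problem with $n\ell$ hidden parameters, of the type used in [3, 12], smoothed locally as in [8]. The problem is visible only when the earlier blocks are nearly solved, and its parameters change when the later blocks move. Discrete nested constructions appear in [4, 5].

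Let $m,n\ge1$, $\ell\ge2$ and $d=mn$. Put
$$T=n\ell,\quad N=T^m,\quad\omega=\frac{20^{-\ell}}6,\quad\gamma=\frac{\omega}{3N^9},\quad\eta_j=\gamma^{2(m-j)},\quad\zeta_j=\gamma\eta_j.$$
Note that $N\ge2d$.

Fix a *level* $j$, and let $u\in\mathbb R^n$ and $v\in\mathbb R^{(m-j)n}$. For each *index* $\kappa=(r,i)$, with *row* $1\le r\le\ell$ and $1\le i\le n$, take two copies $\tau_\kappa,W_\kappa$ of the function of Lemma 1.3 with $\eta=\eta_j$. All copies, at all levels, are independent. Let
$$\theta_\kappa=\max\{-1,\min\{1,4W_\kappa-2\}\}.$$
Then $\theta_\kappa(v)$ takes each of the values $\pm1$ with probability $1/4$. Define
$$\xi_i^r(v)=\sum_{s=1}^r10^{-s}\theta_{s,i}(v),\qquad\varphi_{r,i}(u,v)=2^{-r}\Big(|u_i-\xi_i^r(v)|-\frac{10^{-r}}9\Big)-\omega\tau_{r,i}(v),$$
and $f_j=\max_\kappa\varphi_\kappa$. Each *piece* $\varphi_\kappa$ is convex in $u$ and $3d^3/\eta_j$-Lipschitz in $(u,v)$. Moreover, $f_j(\xi^\ell(v),v)\le0$.

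Let $\tilde f_j(u,v)$ be the mean of $f_j(\cdot,v)$ over $u+[-\zeta_j,\zeta_j]^n$, and let $h_j=\nabla_u\tilde f_j$. With $\Gamma=d^2/\omega$, define $a=F(x)$ by
$$a_j=x_j+\Gamma\chi_jh_j(x_j,x_{>j}),\qquad\chi_j=\min\{1,(m+2-j-\|a_{<j}\|)_+\}.\tag{2.1}$$

**Lemma 2.3.** *Every realization of $F$ satisfies the hypotheses of Lemma 2.2 with $\Lambda=\gamma^{-4m}$. If $f_j(x_{\ge j})\ge2\omega$, then $a_{>j}=x_{>j}$ and $\|F(x)\|\ge1$.*

*Proof.* We have $|\tilde f_j-f_j|\le\zeta_j/2$ and $\|h_j\|\le1$, and $h_j$ is monotone in $u$. Each component of $h_j$ is a difference of means over two opposite faces, divided by $2\zeta_j$. So $h_j$ is $3d^4/(\eta_j\zeta_j)$-Lipschitz. The first claim follows, since $1+\Gamma+3\Gamma d^4/(\eta_j\zeta_j)$ and $\sqrt m\,\Gamma$ are at most $\gamma^{-4m}$.

Define $\chi_{m+1}$ by the formula in (2.1), so that $\chi_{m+1}>0$ exactly when $\|a\|<1$. If $\chi_{j+1}>0$, then $\chi_j=1$ and $\|a_j\|\le m$. With $\xi=\xi^\ell(x_{>j})$, convexity then gives
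$$f_j(x_{\ge j})\le\zeta_j+\Gamma^{-1}\langle a_j-x_j,x_j-\xi\rangle\le\zeta_j+\frac{\|a_j-\xi\|^2}{4\Gamma}\le\zeta_j+\omega<2\omega.$$
Thus $f_j(x_{\ge j})\ge2\omega$ forces $\chi_{j+1}=0$, and successively $\chi_{j+2}=\dots=\chi_{m+1}=0$. □

**Lemma 2.4.** *If a randomized algorithm makes $N'\le N$ queries to $F$, then the probability that some query satisfies $\|F(x)\|<1$ is at most $\frac18+N'(4/T)^m$.*

*Proof.* We run the algorithm against a simulated oracle. Let $x^t$ be the query at time $t$. When the level $j$ is understood, write $(u^t,v^t)=(x_j^t,x_{>j}^t)$.

The simulation *opens* indices and *marks* times. An index of level $j$ is *old* at time $t$ if it was opened at a time $s<t$ with $\|v^t-v^s\|\le t\eta_j$. It is *open* at time $t$ if it is old or is opened at time $t$. By the triangle inequality,
$$\text{if $\kappa$ is open at time $s<t$ and $\|v^t-v^s\|\le\eta_j$, then $\kappa$ is old at time $t$.}\tag{2.2}$$

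The query $x^t$ is processed at the levels $j=1,\dots,m$ in turn.

(a) If $\|x_{\ge j}^t-x_{\ge j}^s\|\le\zeta_j$ for some time $s<t$ marked at level $j$, stop processing the query.

(b) Otherwise, for $r=1,\dots,\ell$ in turn, list the indices $(r,i)$ that are not old in decreasing order of the *keys*
$$2^{-r}\big(|y_i|+\tfrac89\,10^{-r}\big)-\omega\tau_{r,i}(v^t),\qquad y_i=u_i^t-\xi_i^{r-1}(v^t).$$
Equal keys are ordered by $i$. Open the listed indices one at a time. An opening *succeeds* if $\theta_{r,i}(v^t)=-\operatorname{sgn}y_i$, where $\operatorname{sgn}0=1$. At the first success, mark $t$ at level $j$ and stop processing the query.

(c) If no opening succeeds, the query *passes* level $j$. All indices of that level are then open.

Call $\varphi_{r,i}$ *usable* if $(1,i),\dots,(r,i)$ are all open. The simulated answer is computed from (2.1), with $f_j$ replaced by the maximum of the usable pieces at every level reached. At levels not reached, set $a_j=x_j$.

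Put $\varepsilon=12d^4\gamma\le\omega$. A *tie* occurs if two keys in some list differ by at most $\varepsilon$.

*Step 1. If there is no tie, all answers are correct, and any query with $\|F(x)\|<1$ passes every level.*

Suppose that $t$ is marked at level $j$ by a success at $(r,i)$, and evaluate the pieces at $(u^t,v^t)$. Each listed piece is at most its key. The piece $\varphi_{r,i}$ equals its key, which is at least $4\omega$. So the pieces of row $r$ that are not open are at most $\varphi_{r,i}-\varepsilon$.

Let $e=\|u^t-\xi^r(v^t)\|_\infty$, so that $e\ge10^{-r}$. The largest piece of row $r$ is at least $2^{-r}(e-10^{-r}/9)-\omega$. Every piece of a later row is at most $2^{-r-1}(e+10^{-r}/9)$. The difference is at least $20^{-r}/3-\omega\ge\omega$.

Therefore every unusable piece is at most $f_j(u^t,v^t)-\varepsilon$. On the ball of radius $2d\zeta_j$ about $(u^t,v^t)$, each piece changes by at most $\varepsilon/2$. On this ball, $f_j$ is thus the maximum of the pieces usable at time $t$, and $f_j\ge2\omega$.

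The ball contains the averaging cube of this query, and that of any later query stopped by this mark under (a). By (2.2), the pieces usable at time $t$ are usable at such a later time. Hence $h_j$ is computed correctly whenever a query stops at level $j$. It is also correct when the query passes, since then all pieces are usable. Lemma 2.3 now proves the claim.

*Step 2. A tie has probability at most $1/8$.*

Fix a level $j$, an index $\kappa$ and a set $C$ of Lemma 1.3. Consider the event that, at some time $t$ with $C(v^t)=C$, the index $\kappa$ belongs to a list and its key is within $\varepsilon$ of another key in that list. These events cover all ties.

Let $U$ be the variable of $\tau_\kappa$ attached to $C$. Define a modified simulation by replacing $U$ by $0$, and by moving $\kappa$ to the end of its list whenever $v^t\in C$. The modified run does not depend on $U$.

Suppose that the event occurs at time $t$. Since $\kappa$ is not old, (2.2) shows that it was not open at any earlier time $s$ with $v^s\in C$. At such times $\tau_\kappa$ did not enter the answer, and moving $\kappa$ to the end of a list had no effect. When $v^s\notin C$, the variable $U$ is irrelevant. So the two runs agree until the list in question is formed.

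Condition on all randomness except $U$. The modified run is then fixed. At each of its at most $N$ times with $C(v^t)=C$, the event requires the true value $\omega\tau_\kappa(v^t)$ to lie within $\varepsilon$ of one of at most $n$ fixed numbers. By Lemma 1.3(iii), the conditional probability of the event is at most $2Nn\varepsilon/\omega$. It is zero unless some $v^t$ of the modified run lies in $C$.

The two runs agree until their first visit to $C$, so one visits $C$ exactly when the other does. The original simulation visits at most $Nd$ sets at each level. Summing over $C$, $\kappa$ and $j$, we bound the probability of a tie by
$$mT\cdot Nd\cdot\frac{2Nn\varepsilon}{\omega}=\frac{24d^6TN^2\gamma}{\omega}\le\frac18.$$

*Step 3. The probability that some query passes every level is at most $N'(4/T)^m$.*

Let $Z_j$ count the openings and $Y_j$ the marks at level $j$. Let $Y_{m+1}$ be the indicator that some query passes every level.

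Condition on the algorithm's coins and on all the functions $\tau_\kappa$. The simulation reads $\theta_\kappa(v^t)$ only when $\kappa$ is open. By (2.2), when $\kappa$ is opened, $v^t$ is farther than $\eta_j$ from every point where $\theta_\kappa$ has been read. None of the variables determining $\theta_\kappa(v^t)$ has therefore been read. So each opening succeeds with conditional probability $1/4$, and $\mathbb EY_j=\mathbb EZ_j/4$.

Let $j<m$, and let $t$ be marked at level $j+1$. Then $x^t$ passed level $j$. Each of the $T$ indices of that level was therefore opened at some time $s\le t$ with $\|x_{>j}^s-x_{>j}^t\|\le N\eta_j$. By (a), the points $x_{>j}^t$ of distinct marks at level $j+1$ are more than $\zeta_{j+1}\ge2N\eta_j$ apart. Distinct marks thus use disjoint sets of openings, and $Z_j\ge TY_{j+1}$. This also holds for $j=m$, since passing level $m$ requires $T$ openings there. Consequently,
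$$N'\ge\mathbb EY_1\ge(T/4)^m\,\mathbb EY_{m+1}.$$
The three steps together prove the lemma. □

**Theorem 2.2.** *Let $m,n\ge1$, $\ell\ge2$ and $d\ge mn$ be integers. If*
$$\log\frac1p\ge(2m-2)\log\frac1q+70m^2\ell+90m^3\log(n\ell),\tag{2.3}$$
*then*
$$\operatorname{Ran}(d,q,p)\ge\frac12\Big(\frac{n\ell}4\Big)^m-1.$$

*Proof.* Extending $B$ by zero in additional coordinates preserves all assumptions, so we may take $d=mn$. We have $3m\Lambda\le\gamma^{-5m}$ and $\log(1/\gamma)\le7\ell+9m\log(n\ell)$. Hence (2.3) implies $p\le q^{2m-2}(3m\Lambda)^{-2m}$.

Apply Lemma 2.2 to the random mapping (2.1). One evaluation of $B$ is simulated by one query to $F$. A correct output $u$ gives a further query $RDu$ with $\|F(RDu)\|<1$. If the total number of queries were at most $\frac12(T/4)^m$, Lemma 2.4 would bound the average success probability by $5/8<2/3$. □

The two bounds match.

**Theorem 2.3.** *Fix $k>0$, and put $m=\lceil k/2\rceil$ and $s=k-2m+2$. There are constants $c_1,c_2,q_0>0$, depending only on $k$, with the following property. If $q\le q_0$, $m\le d\le q^{-s/(270m^3)}$ and $k$ is not an even integer, then*
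$$c_1\Big(d\log\frac1q\Big)^m\le\operatorname{Ran}(d,q,q^k)\le\operatorname{Det}(d,q,q^k)\le c_2\Big(d\log\frac1q\Big)^m.$$
*If $k$ is an even integer, the same holds with one more factor $\log(1/q)$ on the right. The upper bounds hold for every $d$.*

*Proof.* Put $L=\log(1/q)$. In Theorem 2.1 we have $\log Q=O_k(L)$, and the denominator equals $m+(2m-k)L$. This gives the upper bounds.

For the lower bound take $n=\lfloor d/m\rfloor\ge d/(2m)$ and $\ell=\lfloor sL/(210m^2)\rfloor$. For small $q$, each of $70m^2\ell$, $90m^3\log n$ and $90m^3\log\ell$ is at most $sL/3$. So (2.3) holds and Theorem 2.2 applies. □

**Theorem 2.4.** *Let $\mathcal P$ be a set of pairs $(q,p)$ with $0<p\le q\le1/2$. There is a polynomial in $d$ and $\log(1/p)$ bounding $\operatorname{Ran}(d,q,p)$ for all $d$ and all $(q,p)\in\mathcal P$ if and only if $\log(1/p)/\log(1/q)$ is bounded on $\mathcal P$. The same is true of $\operatorname{Det}$.*

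*Proof.* If the ratio is at most $2m$, Theorem 2.1 gives the bound $O_m(d^m\log^{m+1}(1/p))$.

Otherwise take a sequence in $\mathcal P$ along which the ratio, and hence $\log(1/p)$, tends to infinity. For any fixed $m$, condition (2.3) eventually holds with $n=1$ and $\ell=\lfloor\log(1/p)/(210m^2)\rfloor$. Thus $\operatorname{Ran}(m,q,p)=\Omega_m(\log^m(1/p))$ along the sequence. Since $m$ is arbitrary, no polynomial bound exists. □

*Remark 2.1.* For equation (1.2) with $p=q^k$, Theorems 2.1–2.5 of [10] cover $k<1$. In the range of Theorem 2.3 above, the classical cutting-plane order $d\log(1/q)$ persists for all $k<2$. Each time $k$ crosses an even integer, the optimal cost gains exactly one further factor $d\log(1/q)$. Theorem 2.4 identifies when polynomial guarantees of the kind proved in [2, 14] are possible for this class.

*Remark 2.2.* Only evaluations are counted, and the work of computing centroids is not. We have not determined the exact order for even $k$, or for dimensions outside the range of Theorem 2.3.
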